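# SEMICONTINUITY WITHOUT CONVEXITY FOR FUNCTIONALS WITH ARGUMENT DEVIATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what replaces convexity as the criterion of sequential weak lower semicontinuity in Lebesgue spaces for the functional

$$I(u):=\int_\Theta f(x,u(g_1x),\dots,u(g_lx))\,d\mu(x).$$

Here the deviations $g_j$ belong to a countable group acting freely and preserving a nonatomic probability measure, and $f$ is a Carathéodory integrand with standard growth. It is shown that semicontinuity implies *orbital convexity*: the formal sum of $f$ over an orbit is convex under finitely supported perturbations. The converse is proved for Bernoulli shifts of arbitrary countable groups and, more generally, for factors of Gaussian actions of tempered representations. For such actions of nonamenable groups, the relaxation of a coercive functional in $L^p$, $1<p<\infty$, coincides with its orbital convexification. The converse fails for the Gaussian action of an infinite multiple of any nontempered representation. It also fails for $SL_2(\mathbb Z)$ acting on the torus, already for an explicit polynomial of degree four.

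*2020 Mathematics Subject Classification.* 49J45; 37A15, 60G15.

## 1. Introduction

Let a countable group $\Gamma$ with unit $e$ act by measure preserving transformations on a standard probability space $(\Theta,\mu)$, with $\mu$ nonatomic. The action is *free* if every $\gamma\ne e$ moves almost every point. Write $L^p_k:=L^p(\Theta;\mathbb R^k)$. Given a row $(g_1,\dots,g_l)$ of elements of $\Gamma$, consider the functional

$$I(u):=\int_\Theta f(x,u(g_1x),\dots,u(g_lx))\,d\mu(x). \tag{1}$$

By an *integrand* we always mean a Carathéodory function $f\colon\Theta\times(\mathbb R^k)^l\to\mathbb R$ such that

$$a_R:=\sup_{|y_1|,\dots,|y_l|\le R}|f(\cdot,y)|\in L^1(\Theta)\quad\text{for all }R>0. \tag{2}$$

Thus $I$ is finite on $L^\infty_k$ and continuous along uniformly bounded sequences converging in measure. When $I$ is considered on $L^p_k$ with $p<\infty$, we require in addition that

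$$-a(x)\le f(x,y)\le a(x)+b|y|^p \tag{3}$$

for some $a\in L^1(\Theta)$ and $b\ge0$. Semicontinuity is understood sequentially, and "weak" means "$*$-weak" if $p=\infty$. Functionals in which each component of $u$ has its own row of deviations in $\Gamma$ are a special case of (1).

Without deviations, weak lower semicontinuity is equivalent to convexity [9]. Stepanov [16] and Stepanov and Zdorovtsev [17] showed that convexity remains necessary if the row is *unifiable*, that is, if $\varphi\circ g_1=\dots=\varphi\circ g_l$ for some measurable $\varphi$ whose level sets are null. For every nonunifiable row, [16] constructs a weakly lower semicontinuous nonconvex functional, with an integrand taking the values $0$ and $+\infty$. These results do not say which integrands give semicontinuous functionals once convexity is no longer necessary.

For double integrals such a criterion is known: it is an averaged form of separate convexity (see Pedregal [13] and Elbau [7], and [8] for a multipoint condition of this kind). The deviations are then the projections of a product space, and the proofs use the fact that the Young measures factorize. In (1) each of the points $g_jx$ determines the others, and there is no such factorization.

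This paper introduces a pointwise condition, called orbital convexity, and shows that it is necessary for every free action (Theorem 1). It plays the role that rank-one convexity plays for gradient integrals, so the analogue of Morrey's question is whether it is sufficient. The main result is that it is sufficient for Bernoulli shifts and for a wider class of Gaussian actions and their factors (Theorem 2). For nonamenable groups this gives a complete criterion in a situation where convexity is not necessary, and it also identifies the relaxation of coercive functionals (Theorem 5). On the other hand, the answer depends on the action and not only on the group. Among Gaussian actions of infinite multiplicity we determine exactly when it is positive (Theorem 3), and we show that it is negative for the automorphisms of the torus (Theorem 4).

For quadratic forms with constant coefficients on a Bernoulli shift, sufficiency reduces to the known comparison of the Koopman representation with the regular one [11, 2]. The difficulty lies in nonlinear integrands. We obtain a Jensen inequality by revealing independent variables gradually and applying Russo's formula [15]. We then apply it to a Gaussian rotation built from a quasicentral approximate unit [1]. The use of such rotations is borrowed from Popa's deformation technique [14], as applied to solid ergodicity in [5, 4]. The example on the torus adapts Šverák's polynomial [18].

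## 2. Orbital convexity and its necessity

For $x\in\Theta$, $\gamma\in\Gamma$ and $\xi\colon\Gamma\to\mathbb R^k$ put

$$f_\gamma(x,\xi):=f(\gamma x,\xi(g_1\gamma),\dots,\xi(g_l\gamma)).$$

If $\xi(\gamma)=u(\gamma x)$, this is the value of the integrand of (1) at the point $\gamma x$. The sum of $f_\gamma$ over $\Gamma$ diverges in general, but its increment

$$H_{x,\xi}(h):=\sum_{\gamma\in\Gamma}\big(f_\gamma(x,\xi+h)-f_\gamma(x,\xi)\big)$$

is a finite sum for every finitely supported $h\colon\Gamma\to\mathbb R^k$.

**Definition 1.** *The integrand $f$ is called orbitally convex (with respect to the given row) if, for a.e. $x$ and every $\xi$, the function $H_{x,\xi}$ is convex on the space of finitely supported functions.*

Convex integrands are orbitally convex. So are sums of orbitally convex integrands, the rows being concatenated. If $f$ does not depend on $x$, the condition involves only $f$ and the row, and not the action.

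If $\Gamma$ is amenable, orbital convexity implies convexity of $I$. Indeed, for bounded $u,v$ take $\xi(\gamma)=u(\gamma x)$ and $h(\gamma)=v(\gamma x)1_F(\gamma)$. Along Følner sets $F$, the convex functions $t\mapsto|F|^{-1}\int H_{x,\xi}(th)\,d\mu$ converge to $I(u+tv)-I(u)$. For nonamenable groups the two notions differ.

**Example 1.** Let $\Gamma$ be free on the generators $s_1,\dots,s_r$, $r\ge2$. Let $k=1$, $W\in C^2(\mathbb R)$ and

$$I(u)=\int_\Theta\Big(\sum_{j=1}^r|u(s_jx)-u(x)|^2+W(u(x))\Big)d\mu(x).$$

Testing with constants shows that $I$ is convex only if $W''\ge0$. The second derivative of $H_{x,\xi}$ at zero in the direction $h$ is

$$2\sum_j\|h(s_j\,\cdot)-h\|_{\ell^2}^2+\sum_\gamma W''(\xi(\gamma))h(\gamma)^2.$$

By Kesten's theorem [12], the infimum of $\sum_j\|h(s_j\,\cdot)-h\|^2/\|h\|^2$ equals $2r-2\sqrt{2r-1}$. Hence the integrand is orbitally convex if and only if

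$$W''\ge-4\big(r-\sqrt{2r-1}\big). \tag{4}$$

**Theorem 1.** *If the action is free and $I$ is weakly lower semicontinuous on $L^\infty_k$, then $f$ is orbitally convex.*

PROOF: Fix a finite set $F\subset\Gamma$ and put $F':=\bigcup_jg_j^{-1}F$, $E:=F'\cup\bigcup_jg_jF'$. Note that $F\subset E$. For $\xi\colon E\to\mathbb R^k$ let $G(x,\xi):=\sum_{\gamma\in F'}f_\gamma(x,\xi)$. We have to show that $G(x,\cdot)$ is convex in the variables indexed by $F$. Let $\xi^0$ and $\xi^1$ agree outside $F$, and put $\xi^t:=(1-t)\xi^0+t\xi^1$.

By freeness, $\Theta$ is covered up to a null set by countably many sets $A$ whose translates $\gamma A$, $\gamma\in E$, are disjoint. For such a set and a measurable $\tau\colon A\to[0,1]$, define

$$u_\tau(\gamma x):=\xi^{\tau(x)}(\gamma),\qquad x\in A,\ \gamma\in E,$$

and $u_\tau:=0$ outside $EA$. If $x\notin F'A$, then none of the points $g_jx$ lies in $FA$. Therefore

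$$I(u_\tau)=\int_AG(x,\xi^{\tau(x)})\,d\mu(x)+\text{const},$$

with a constant independent of $\tau$. Choose $\tau_\nu$ with values in $\{0,1\}$ converging weakly to $1/2$. Then $u_{\tau_\nu}\rightharpoonup u_{1/2}$, and semicontinuity gives

$$\int_AG(x,\xi^{1/2})\,d\mu\le\frac12\int_A\big(G(x,\xi^0)+G(x,\xi^1)\big)\,d\mu .$$

The same holds for every measurable subset of $A$, so the inequality between the integrands holds a.e. It remains to let $F$ and rational $\xi^0,\xi^1$ vary, and to use the continuity of $G(x,\cdot)$. □

The following truncation argument allows us to work with bounded functions only.

**Lemma 1.** *Let $1\le p<\infty$ and let (3) hold. Then $I$ is weakly lower semicontinuous on $L^p_k$ if and only if it is so on $L^\infty_k$.*

PROOF: Only the "if" part needs proof, and we may assume $f\ge0$. Let $u_\nu\rightharpoonup u$ in $L^p_k$, with $I(u_\nu)$ convergent. Put $u^i_\nu:=u_\nu1_{\{|u_\nu|\le2^i\}}$. After passing to a subsequence, for each $i\in\mathbb N$ we have $u_\nu^i\rightharpoonup v_i$ in $L^\infty_k$ and $\mu\{|u_\nu|>2^i\}\to m_i$. By Fatou's lemma, $\sum_i2^{ip}m_i\le2\sup_\nu\|u_\nu\|_p^p$, so $2^{ip}m_i\to0$.

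The integrands of $I(u_\nu^i)$ and $I(u_\nu)$ differ on a set of measure at most $l\mu\{|u_\nu|>2^i\}$. On this set the first is at most $a+b\,l^{p/2}2^{ip}$ and the second is nonnegative. Hence

$$I(v_i)\le\liminf_\nu I(u^i_\nu)\le\lim_\nu I(u_\nu)+o(1),\qquad i\to\infty.$$

Since $\{u_\nu\}$ is equiintegrable, $v_i\to u$ in $L^1_k$. Fatou's lemma now gives $I(u)\le\liminf_iI(v_i)\le\lim_\nu I(u_\nu)$. □

## 3. Semicontinuity and orbital convexity: actions of Bernoulli type

Let $\pi$ be an orthogonal representation of $\Gamma$ on a real separable Hilbert space $\mathcal H\ne\{0\}$. Denote by $\Theta_\pi$ the product of standard Gaussian lines indexed by an orthonormal basis of $\mathcal H$. Its coordinates extend to centered Gaussian variables $x(\zeta)$, $\zeta\in\mathcal H$, with $\mathbb E\,x(\zeta)x(\eta)=\langle\zeta,\eta\rangle$. The *Gaussian action* of $\pi$ on $\Theta_\pi$ is defined by $(\gamma x)(\zeta):=x(\pi(\gamma)^{-1}\zeta)$. It is free if $\pi$ is faithful.

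Let $\lambda$ denote the left regular representation on $\ell^2(\Gamma;\mathbb R^N)$, for any $N\in\mathbb N$. The representation $\pi$ is *tempered* (weakly contained in $\lambda$) if every function $\gamma\mapsto\langle\pi(\gamma)\zeta,\zeta\rangle$ is a pointwise limit of functions $\gamma\mapsto\langle\lambda(\gamma)\eta,\eta\rangle$. Decomposing $\pi$ into cyclic representations, one gets the same for several vectors at once: any finite array $\langle\pi(\gamma)\zeta_i,\zeta_j\rangle$ is a limit of arrays $\langle\lambda(\gamma)\eta_i,\eta_j\rangle$ with finitely supported $\eta_i$. See [3, Appendix F].

**Definition 2.** *The action of $\Gamma$ on $\Theta$ is said to be of Bernoulli type if there are a tempered representation $\pi$ and an equivariant measure preserving map $\Theta_\pi\to\Theta$.*

**Example 2.** Let $K$ be a standard probability space. The Bernoulli shift $(\gamma b)_v=b_{\gamma^{-1}v}$ on $K^\Gamma$ is of Bernoulli type, since $K$ is an image of the Gaussian line. The same holds for the shift on $K^V$, where $V$ is a countable $\Gamma$-set with amenable stabilizers, because $\ell^2(V)$ is tempered exactly when all stabilizers are amenable [3, Appendices F, G]. Factors of these actions are also of Bernoulli type.

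If $\Gamma$ is infinite and $K$ is nontrivial, the shift on $K^\Gamma$ is free and mixing. A row is then nonunifiable as soon as the elements $g_ig_j^{-1}$ generate an infinite group.

We begin with a Jensen inequality. No assumption on the action on $\Theta$ is needed here.

**Lemma 2.** *Let $f$ be orbitally convex and $\pi$ tempered. Let $U\in L^\infty(\Theta\times\Theta_\pi;\mathbb R^k)$, and let $\bar U(x)$ be the mean of $U(x,\cdot)$. Then*

$$I(\bar U)\le\mathbb E\,f\big(x,U(g_1x,g_1x'),\dots,U(g_lx,g_lx')\big), \tag{5}$$

*where $x\in\Theta$ and $x'\in\Theta_\pi$ are independent.*

PROOF:

*Step 1.* Suppose first that $x'=b$ ranges over a Bernoulli shift $K^\Gamma$, and that $U$ depends only on $x$ and on the coordinates $b_v$ with $v$ in a finite set $D$. For $\omega\subset\Gamma$ put

$$\xi^\omega(\gamma):=\mathbb E\big[U(\gamma x,\gamma b)\,\big|\,x,(b_v)_{v\in\omega}\big],\qquad \mathcal E(\omega):=\mathbb E\,f_e(x,\xi^\omega).$$

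The two sides of (5) are $\mathcal E(\emptyset)$ and $\mathcal E(\Gamma)$. The number $\mathcal E(\omega)$ depends only on the intersection of $\omega$ with the finite set $\bigcup_jg_j^{-1}D$. The change of variables $(x,b)\mapsto(\gamma x,\gamma b)$ gives

$$\mathbb E\,f_\gamma(x,\xi^\omega)=\mathcal E(\gamma\omega). \tag{6}$$

Let $e\notin\omega$, and put $\xi:=\xi^\omega$ and $h:=\xi^{\omega\cup\{e\}}-\xi^\omega$. Since $U(\gamma x,\gamma b)$ involves $b_e$ only when $\gamma\in D$, the function $h$ is supported in $D$. Conditionally on $x$ and $(b_v)_{v\in\omega}$, the function $\xi$ is fixed and $h$ has mean zero. By (6), orbital convexity and the finite-dimensional Jensen inequality,

$$\sum_\gamma\Big(\mathcal E\big(\gamma\omega\cup\{\gamma\}\big)-\mathcal E(\gamma\omega)\Big)=\mathbb E\,H_{x,\xi}(h)\ge0. \tag{7}$$

Now let $\omega_t$ be the random set containing each element of $\Gamma$ independently with probability $t$. Then $\mathbb E\,\mathcal E(\omega_t)$ is a polynomial in $t$, and

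$$\frac d{dt}\mathbb E\,\mathcal E(\omega_t)=\sum_\gamma\mathbb E\Big(\mathcal E(\omega_t\cup\{\gamma\})-\mathcal E(\omega_t\setminus\{\gamma\})\Big).$$

In the term with index $\gamma$ we may replace $\omega_t$ by $\gamma\omega_t$, which has the same law. The sum then becomes the expectation of the left side of (7) with $\omega=\omega_t\setminus\{e\}$. Thus the derivative is nonnegative, and $\mathcal E(\emptyset)\le\mathcal E(\Gamma)$.

*Step 2.* In the general case, both sides of (5) are continuous under bounded convergence of $U$ in measure. We may therefore assume that

$$U(x,x')=\Psi\big(x,x'(\zeta_1),\dots,x'(\zeta_m)\big)$$

with a bounded Carathéodory function $\Psi$. For fixed $\Psi$, both sides of (5) are continuous functions of the Gram matrix of the vectors $\pi(g_j)^{-1}\zeta_i$. As $\pi$ is tempered, this matrix is a limit of Gram matrices of vectors $\lambda(g_j)^{-1}\eta_i$ with finitely supported $\eta_i\in\ell^2(\Gamma;\mathbb R^N)$. The Gaussian action of $\lambda$ is the Bernoulli shift with $K=\mathbb R^N$. Hence Step 1 applies to each approximating matrix, and (5) follows in the limit. □

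The next step is to construct compact smoothing operators which almost decrease $I$, uniformly on bounded sets. We use the Wiener chaos decomposition $w=\sum_{n\ge0}w_n$, which identifies $L^2(\Theta_\pi)$ isometrically with the sum of the symmetric tensor powers of $\mathcal H$. Recall the following fact [10, Chapters 3, 4]. Let $z,z'$ be jointly Gaussian random points of $\Theta_\pi$, each with the standard law, and let $\mathbb E\,z(\zeta)z'(\eta)=\langle C\zeta,\eta\rangle$. Then $\|C\|\le1$ and

$$\mathbb E\,w(z)w'(z')=\sum_n\langle C^{\otimes n}w_n,w'_n\rangle. \tag{8}$$

Since $\|1-C^{\otimes n}\|\le n\|1-C\|$, it follows that

$$\mathbb E|w(z)-w(z')|^2\le2\|1-C\|\,\mathcal D(w),\qquad\mathcal D(w):=\sum_nn\|w_n\|^2. \tag{9}$$

Vector functions are treated componentwise.

**Lemma 3.** *Let $\Theta=\Theta_\pi$ with $\pi$ tempered, let $f$ be orbitally convex, and let $R>0$. There are compact linear operators $T_\nu$ on $L^2_k$, converging strongly to the identity, such that*

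$$\|T_\nu v\|_\infty\le R\quad\text{and}\quad I(T_\nu v)\le I(v)+1/\nu\qquad\text{whenever }\|v\|_\infty\le R .$$

PROOF:

*Step 1.* Let $x,x'$ be independent points of $\Theta_\pi$. For a symmetric operator $A$ on $\mathcal H$ with $0\le A\le1$, put $B:=(1-A^2)^{1/2}$ and define a random point $z_A=z_A(x,x')$ by

$$z_A(\zeta):=x(A\zeta)+x'(B\zeta).$$

It has law $\mu$. Put $M_Aw(x):=\mathbb E[w(z_A)\,|\,x]$. This operator does not increase the $L^\infty$ norm, and by (8) it acts on the $n$-th chaos as $A^{\otimes n}$.

Let $\mathcal K$ be the set of $y$ with $|y_j|\le R$ for all $j$. We introduce two error terms. The first is

$$\alpha(A):=\mathbb E\sup_{y\in\mathcal K}|f(x,y)-f(z_A,y)|.$$

It tends to zero as $A\to1$ strongly. Indeed, $\mathbb E|z_A(\zeta)-x(\zeta)|^2=2\langle(1-A)\zeta,\zeta\rangle$, and by (2) the map $x\mapsto f(x,\cdot)$ can be approximated in $L^1(\Theta;C(\mathcal K))$ by bounded continuous functions of finitely many coordinates.

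The second is

$$\beta(\delta):=\sup\mathbb E|f(x,Y)-f(x,Y')|,$$

the supremum being taken over $\mathcal K$-valued functions $Y,Y'$ of $(x,x')$ with $\mathbb E|Y-Y'|^2\le\delta$. It tends to zero with $\delta$. To see this, let $o(x,\cdot)$ be the modulus of continuity of $f(x,\cdot)$ on $\mathcal K$, and use the bound

$$|f(x,Y)-f(x,Y')|\le o(x,s)+2a_R(x)1_{\{|Y-Y'|>s\}},$$

letting first $\delta\to0$ and then $s\to0$.

*Step 2.* Let $\|w\|_\infty\le R$, and apply Lemma 2 to $U:=w\circ z_A$. With

$$Y_j:=w\big(z_A(g_jx,g_jx')\big),\qquad Y'_j:=w\big(g_jz_A(x,x')\big),$$

we have $I(M_Aw)\le\mathbb Ef(x,Y)$ and $I(w)=\mathbb Ef(z_A,Y')$. Therefore

$$I(M_Aw)\le I(w)+\alpha(A)+\beta\big(\mathbb E|Y-Y'|^2\big). \tag{10}$$

Write $A_j:=\pi(g_j)A\pi(g_j)^{-1}$ and $B_j:=\pi(g_j)B\pi(g_j)^{-1}$. The points $z_A(g_jx,g_jx')$ and $g_jz_A(x,x')$ are jointly Gaussian, with correlation operator

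$$C=A_jA+B_jB=1+(A_j-A)A+(B_j-B)B.$$

So (9) gives

$$\mathbb E|Y-Y'|^2\le2l\,\kappa(A)\,\mathcal D(w),\qquad\kappa(A):=\max_j\big(\|A_j-A\|+\|B_j-B\|\big). \tag{11}$$

If $A=r\in(0,1)$ is a scalar, then $Y=Y'$. Consequently, for $\|v\|_\infty\le R$,

$$I(M_rv)\le I(v)+\alpha(r),\qquad\mathcal D(M_rv)\le R^2\sup_nnr^{2n}\le\frac{R^2}{1-r}. \tag{12}$$

*Step 3.* There are finite rank operators $0\le A^{(m)}\le1$ such that $A^{(m)}\to1$ strongly and $\kappa(A^{(m)})\to0$. We recall the argument of [1]. Let $Q_i$ be finite rank orthogonal projections increasing to $1$. The operators $\pi(g_j)Q_i\pi(g_j)^{-1}-Q_i$ are bounded and tend to zero strongly. Hence they tend to zero weakly in the Banach space of compact operators, whose dual is the trace class. By Mazur's lemma, suitable convex combinations $A^{(m)}$ of the $Q_i$, $i\ge m$, satisfy $\max_j\|A_j^{(m)}-A^{(m)}\|\to0$. Uniform approximation of $\sqrt{1-t^2}$ by polynomials gives the same for $B^{(m)}$.

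Given $\nu$, choose $r\in(1-1/\nu,1)$ with $\alpha(r)\le1/(2\nu)$. Then choose $A=A^{(m)}$, $m\ge\nu$, such that

$$\alpha(A)+\beta\Big(\frac{2lR^2\kappa(A)}{1-r}\Big)\le\frac1{2\nu},$$

and put $T_\nu:=M_AM_r$. The required inequality follows from (10) and (11) with $w=M_rv$, together with (12). On the $n$-th chaos $T_\nu$ acts as $r^nA^{\otimes n}$, which has finite rank and norm at most $r^n$. Thus $T_\nu$ is compact. The same formula shows that $T_\nu\to1$ strongly. □

We can now prove the main result.

**Theorem 2.** *Let the action be of Bernoulli type, and let $1\le p\le\infty$, with (3) assumed if $p<\infty$. If $f$ is orbitally convex, then $I$ is weakly lower semicontinuous on $L^p_k$.*

PROOF: By Lemma 1 we may take $p=\infty$. Composition with the equivariant map $\Theta_\pi\to\Theta$ preserves orbital convexity, weak convergence and the values of the functional. So we may also take $\Theta=\Theta_\pi$.

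Let $u_i\rightharpoonup u$ with $\|u_i\|_\infty\le R$, and let $T_\nu$ be as in Lemma 3. By compactness, $T_\nu u_i\to T_\nu u$ in $L^2_k$ as $i\to\infty$, and these functions are bounded by $R$. Hence

$$I(T_\nu u)=\lim_iI(T_\nu u_i)\le\liminf_iI(u_i)+1/\nu .$$

As $\nu\to\infty$, the left side tends to $I(u)$. □

**Corollary 1.** *Let the action be free and of Bernoulli type, for instance a nontrivial Bernoulli shift of an infinite group. Let $1\le p\le\infty$, with (3) assumed if $p<\infty$. Then $I$ is weakly lower semicontinuous on $L^p_k$ if and only if $f$ is orbitally convex.*

Thus, over a Bernoulli shift, the functional of Example 1 is weakly lower semicontinuous on $L^\infty$ exactly when (4) holds. Note also that Bernoulli shifts are extremal: if an integrand independent of $x$ gives a semicontinuous functional for some free action of $\Gamma$, then it does so for every Bernoulli shift of $\Gamma$.

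## 4. Semicontinuity and orbital convexity: counterexamples

We first show that temperedness is the exact condition for Gaussian actions of infinite multiplicity.

**Theorem 3.** *Let $\Theta$ be the Gaussian space of $\pi\oplus\pi\oplus\cdots$. Orbital convexity implies weak lower semicontinuity on $L^\infty_k$, for all $k$, all rows and all integrands, if and only if $\pi$ is tempered. In particular, this implication holds for the shift on $[0,1]^V$ if and only if all stabilizers of the countable $\Gamma$-set $V$ are amenable.*

PROOF: The "if" part is Theorem 2. Suppose that $\pi$ is not tempered. The functions $\gamma\mapsto\langle\lambda(\gamma)\eta,\eta\rangle$ form a convex cone in $\mathbb R^\Gamma$. By the Hahn–Banach theorem, there are $\zeta\in\mathcal H$ and a finitely supported $c\colon\Gamma\to\mathbb R$ such that

$$\sum_\gamma c(\gamma)\langle\pi(\gamma)\zeta,\zeta\rangle<0\le\sum_\gamma c(\gamma)\langle\lambda(\gamma)h,h\rangle\qquad\text{for all }h\in\ell^2(\Gamma).$$

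Take $k=1$ and $I(u):=\int\sum_\gamma c(\gamma)u(\gamma x)u(x)\,d\mu$. The sum on the right above is the quadratic part of $H_{x,\xi}(h)$, so the integrand is orbitally convex.

Let $\zeta_\nu$ be the copy of $\zeta$ in the $\nu$-th summand. The value of $I$ at the function $x(\zeta_\nu)$ is the negative sum on the left. Truncating $x(\zeta_\nu)$ symmetrically at a sufficiently high fixed level, we get independent, centered, uniformly bounded functions $u_\nu$ on which $I$ takes one and the same negative value. They tend weakly to zero, whereas $I(0)=0$.

Finally, the shift on $[0,1]^V$ is isomorphic to the shift on $(\mathbb R^{\mathbb N})^V$, which is the Gaussian action of the infinite multiple of $\ell^2(V)$. □

The obstruction just found is spectral. The next one comes from a resonance of three waves. Let $\Gamma=SL_2(\mathbb Z)$ act linearly on $\Theta=\mathbb R^2/\mathbb Z^2$ with Lebesgue measure. This action is free. Put

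$$S:=\begin{pmatrix}0&1\\-1&-1\end{pmatrix},\qquad T:=\begin{pmatrix}1&0\\1&1\end{pmatrix},$$

so that $S^3=e$.

**Theorem 4.** *Let $k=1$ and $0<\varepsilon<1/24$. With respect to the row $(e,S,S^2,T)$, the integrand*

$$f(y):=-y_1y_2y_3+\varepsilon\big(|y'|^2+|y'|^4\big)+\varepsilon^{-3}(y_4-y_1)^2,\qquad y':=(y_1,y_2,y_3),$$

*is orbitally convex. The corresponding functional on the torus is not weakly lower semicontinuous, either on $L^\infty$ or on $L^4$.*

PROOF:

*Step 1.* Let $u_\nu(x):=\cos2\pi\nu x_1$. Then $u_\nu\rightharpoonup0$ and $u_\nu\circ T=u_\nu$, while

$$u_\nu(Sx)=\cos2\pi\nu x_2,\qquad u_\nu(S^2x)=\cos2\pi\nu(x_1+x_2).$$

The mean of $y_1y_2y_3$ is $1/4$ and that of $|y'|^2$ is $3/2$. Also $|y'|^4\le3|y'|^2$. Hence $I(u_\nu)\le-1/4+6\varepsilon<0=I(0)$.

*Step 2.* Denote by $r_1,r_2$ the rows of a matrix $\gamma\in\Gamma$, and let $X:=\{\gamma:|r_2|\le2|r_1|\}$. This set has two properties.

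(a) Each orbit $\{T^n\gamma\}_{n\in\mathbb Z}$ contains at most five points of $X$. Indeed, the rows of $T^n\gamma$ are $r_1\neq0$ and $r_2+nr_1$.

(b) At least two of the points $\gamma,S\gamma,S^2\gamma$ lie in $X$. Indeed, the rows of $S\gamma$ are $r_2$ and $-r_1-r_2$, so $\gamma\notin X$ implies $S\gamma\in X$.

Every finitely supported sequence $(c_n)_{n\in\mathbb Z}$ satisfies

$$\max_nc_n^2\le\frac12\sum_n|c_{n+1}^2-c_n^2|\le\|c\|_{\ell^2}\,\|c_{\cdot+1}-c\|_{\ell^2}.$$

Apply this on each orbit of $T$ to a finitely supported $h\colon\Gamma\to\mathbb R$, and write $\nabla h:=h(T\,\cdot)-h$. By (a) and the Cauchy–Schwarz inequality,

$$\|h1_X\|^2\le5\|h\|\,\|\nabla h\|, \tag{13}$$

all norms being taken in $\ell^2(\Gamma)$.

*Step 3.* Fix $\xi$ and $\gamma$. Let $y'$, $h'=(h_1,h_2,h_3)$ and $h'_X$ be the vectors of values of $\xi$, $h$ and $h1_X$ at the points $\gamma,S\gamma,S^2\gamma$. By (b),

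$$h_1^2h_2^2+h_2^2h_3^2+h_1^2h_3^2\le|h'|^2|h_X'|^2.$$

So the second derivative of $y_1y_2y_3$ in the direction $h'$ is at most

$$2|y'|\,|h'|\,|h'_X|\le4\varepsilon|y'|^2|h'|^2+\frac1{4\varepsilon}|h'_X|^2 .$$

The second derivative of $\varepsilon|y'|^4$ is at least $4\varepsilon|y'|^2|h'|^2$. Summing over $\gamma$ and using (13), we obtain

$$\frac{d^2}{dt^2}H_{x,\xi}(th)\Big|_{t=0}\ge6\varepsilon\|h\|^2+\frac2{\varepsilon^3}\|\nabla h\|^2-\frac3{4\varepsilon}\|h1_X\|^2\ge\frac1\varepsilon\Big(2\sqrt{12}-\frac{15}4\Big)\|h\|\,\|\nabla h\|\ge0 .$$

Since $\xi$ is arbitrary, $f$ is orbitally convex. □

By Theorem 2, the same polynomial and the same row give a weakly lower semicontinuous functional on $L^4$ over any Bernoulli shift of $SL_2(\mathbb Z)$. Consequently, even for integrands independent of $x$, no criterion formulated in terms of the integrand and the group alone can be valid for all free actions. We do not know a description of all the actions for which orbital convexity is sufficient.

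## 5. Relaxation and orbital convexification

Let $1<p<\infty$, let (3) hold, and suppose that $I$ is coercive, that is, $I(v)\ge c\|v\|_p^p-C$ with $c>0$. Its relaxation in the weak topology of $L^p_k$ is then given by [6, Chapter 8]

$$sc^-I(u)=\inf\{\liminf_\nu I(u_\nu):u_\nu\rightharpoonup u\}.$$

**Definition 3.** *The orbital convexification $I^{oc}$ is the pointwise supremum of all functionals $J\le I$ on $L^p_k$ of the form (1), with arbitrary finite rows in $\Gamma$ and with orbitally convex integrands satisfying a bound of the form (3).*

We need the following approximation result. It applies in particular to functionals which are far from convex.

**Lemma 4.** *Let $\Gamma$ be nonamenable, let the action be of Bernoulli type, and let $1<p<\infty$. Let $\phi\in L^\infty_k$, and let $\Psi\in C^2(\mathbb R)$ be bounded together with $\Psi'$ and $\Psi''$. For every $\varepsilon>0$ there is a functional $J$ of the form (1), with an orbitally convex integrand satisfying (3), such that*

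$$\Big|J(v)-\Psi\Big(\int_\Theta\phi\cdot v\,d\mu\Big)\Big|\le\varepsilon\big(1+\|v\|_p^p\big),\qquad v\in L^p_k .$$

PROOF: Let $\rho>0$. By Kesten's criterion [3, Appendix G] and passage to convolution powers, there is a finite convex combination of translations $Ph:=\sum_jc_jh(s_j\,\cdot)$, $s_j\in\Gamma$, whose norm on $\ell^2(\Gamma)$ is at most $\rho$. Let $P$ act by the same formula on functions on $\Theta$.

The representation of $\Gamma$ on the functions of mean zero in $L^2(\Theta)$ embeds in $\bigoplus_{n\ge1}\pi^{\otimes n}$. It is therefore tempered, by Fell's absorption principle [3, Appendices E, F]. Hence

$$\Big\|Pw-\int w\,d\mu\Big\|_2\le\rho\|w\|_2. \tag{14}$$

Let $|\Psi'|,|\Psi''|\le L$ and $M>0$. Choose an odd $\chi\in C^2(\mathbb R)$ whose derivative equals $1$ on $[0,M]$, decreases on $[M,2M]$ and vanishes beyond $2M$. Define $q$ by

$$q(0)=q'(0)=0,\qquad q''=L|\chi''|+L\rho^2(\chi')^2 .$$

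Then $0\le q(t)\le L|t|1_{\{|t|>M\}}+2LM\rho^2|t|$. Writing $w:=\phi\cdot v$, put

$$J(v):=\int_\Theta\Big(\Psi\big(P\chi(w)\big)+q(w)\Big)\,d\mu .$$

This is a functional of the form (1), and its integrand satisfies (3).

To check orbital convexity, set $\sigma(\gamma):=\phi(\gamma x)\cdot\xi(\gamma)$ and $\tau(\gamma):=\phi(\gamma x)\cdot h(\gamma)$. The second derivative of $H_{x,\xi}$ at zero in the direction $h$ is

$$\sum_\gamma\Big(\Psi''(P\chi(\sigma))\big(P(\chi'(\sigma)\tau)\big)^2+\Psi'(P\chi(\sigma))\,P\big(\chi''(\sigma)\tau^2\big)+q''(\sigma)\tau^2\Big).$$

It is nonnegative by the choice of $q$, because $P$ has norm at most $\rho$ on $\ell^2(\Gamma)$ and at most $1$ on $\ell^1(\Gamma)$.

Finally, $|\chi|\le2M$ and $|t-\chi(t)|\le|t|1_{\{|t|>M\}}\le M^{1-p}|t|^p$. Together with (14) and the bound on $q$, this gives

$$\Big|J(v)-\Psi\Big(\int w\,d\mu\Big)\Big|\le2LM\rho+2LM^{1-p}\|w\|_p^p+2LM\rho^2\|w\|_1 .$$

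It suffices to choose first $M$ large and then $\rho$ small. □

**Theorem 5.** *Let $\Gamma$ be nonamenable and let the action be of Bernoulli type. If $1<p<\infty$, the integrand satisfies (3) and $I$ is coercive, then*

$$sc^-I=I^{oc}\quad\text{on }L^p_k .$$

PROOF: Theorem 2 gives $I^{oc}\le sc^-I$. For the converse, fix $u$ and a number $\theta<sc^-I(u)$. Let $\{\phi_i\}\subset L^\infty_k$ be dense in the dual of $L^p_k$. Put $\Phi(t):=t^2/(1+t^2)$ and

$$G_m(v):=-m\sum_{i=1}^m\Phi\Big(\int_\Theta\phi_i\cdot(v-u)\,d\mu\Big).$$

We claim that for some $m$,

$$\theta+G_m(v)+\frac1m\|v\|_p^p\le I(v)\qquad\text{for all }v\in L^p_k. \tag{15}$$

Otherwise, for each $m$ choose a function $v_m$ violating (15). Since $G_m\le0$, coercivity shows that $\{v_m\}$ is bounded. Then $G_m(v_m)$ is bounded below, so $\int\phi_i\cdot(v_m-u)\,d\mu\to0$ for each $i$. Thus $v_m\rightharpoonup u$ and $\limsup_mI(v_m)\le\theta$, contrary to the choice of $\theta$.

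Fix $m$ as in (15), and let $0<\varepsilon\le1/m$. Applying Lemma 4 to each term of $G_m$, we find a functional $J$ with an orbitally convex integrand satisfying (3) such that $|J(v)-G_m(v)|\le\varepsilon(1+\|v\|_p^p)$. By (15), $J+\theta-\varepsilon\le I$. Since $G_m(u)=0$, it follows that

$$I^{oc}(u)\ge J(u)+\theta-\varepsilon\ge\theta-\varepsilon\big(2+\|u\|_p^p\big).$$

Letting $\varepsilon\to0$ and $\theta\to sc^-I(u)$ completes the proof. □

Convexification cannot replace orbital convexification here. To see this, take $p=4$ and $W(t)=\delta(t^2-1)^2$ in Example 1, with $0<\delta\le r-\sqrt{2r-1}$. Over a Bernoulli shift, $I=sc^-I=I^{oc}$, but $I$ is not convex. Nor can the assumption on the action be dropped, since the functional of Theorem 4 is coercive on $L^4$ and satisfies $I^{oc}=I\ne sc^-I$.
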